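# Canonical Correlations of Sufficient Confounders and Minimax Rates for Causal Inference with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear sufficient dimension reduction summarizes a confounder in two ways, by a balancing reduction for the treatment and a prognostic reduction for the outcome. Guarantees for the dose-response curve usually go on to assume that a nuisance function is smooth in these reductions. We determine what the two reductions deliver without such an assumption, when the covariate distribution is known. If their nonlinear canonical correlations decay as $j^{-a}$ and the model has $q$ derivatives in the dose, the minimax rate is $n^{-q/(2q+1)}+n^{-2a}$. The upper bound holds for every such pair, and the lower bound for every homogeneous pair. Thus the rate of a randomized experiment can be attained even though neither nuisance function is uniformly estimable. For regular real-analytic reductions we prove a dichotomy: if their level sets satisfy Hörmander's bracket condition, a polynomial rate is attainable, and otherwise no estimator is uniformly consistent. We also construct a weighting estimator for the case where the reductions and the covariate distribution are unknown members of a class of small entropy.

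## 1 Introduction

When the treatment is a dose, a duration or a level of exposure, the usual causal target is the dose-response curve. In a randomized experiment, a curve with $q$ derivatives can be estimated at a point at the rate $n^{-q/(2q+1)}$, which we call the oracle rate. In an observational study one must also adjust for a confounder $X$. The central question is when this adjustment is free.

The known answers require some nuisance function to be simple. Doubly robust estimators need the product of two nuisance errors to be small (Kennedy et al., 2017; Colangelo and Lee, 2025). Higher-order estimators need Hölder smoothness that grows with the dimension (Robins et al., 2008, 2009; Bonvini and Kennedy, 2022). Recent methods leave the propensity score unrestricted but place the outcome regression in a class of limited complexity (Kim and Wang, 2026; Gu et al., 2026). With no restriction, uniform consistency is impossible even if the distribution of $X$ is known (Robins and Ritov, 1997; see also Zeng et al., 2024).

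Sufficient dimension reduction (SDR) offers a different kind of restriction. Linear reductions were used by Luo et al. (2017) and Huang and Chan (2018). Choi, Tang and Li (2026a) introduced nonlinear balancing and prognostic sufficient confounders for continuous treatments. They estimate a reduction by generalized sliced inverse regression (GSIR) and then smooth in it, so their rates depend on its dimension and on the smoothness of the links. However, nonlinear SDR identifies only a $\sigma$-field (Lee et al., 2013), and a $\sigma$-field has neither a dimension nor a smoothness. This raises the question of what the two sufficient $\sigma$-fields are worth by themselves. We show that the answer lies in their position relative to each other.

Other work has used the two reductions jointly, for covariate selection (de Luna et al., 2011), for double-index scores (Cheng et al., 2020), and for improving overlap (Clivio et al., 2026). To our knowledge, their joint law has not been used as a substitute for smoothness. We borrow several tools:

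- nonlinear canonical correlations (Lancaster, 1958; Breiman and Friedman, 1985) and the cut norm (Frieze and Kannan, 1999);
- bilinear estimators with more than $n$ terms (Bickel and Ritov, 1988; Robins et al., 2008), and lower bounds by duality (Donoho and Liu, 1991);
- calibration by no-regret dynamics (Haghtalab et al., 2023), together with its link to weighting (Kim et al., 2022);
- the principle that curvature makes averaging operators smoothing (Christ et al., 1999).

Our results are of four kinds. First, we show that under polynomial decay the price of confounding is the $n^2$-th canonical correlation between the two reductions, with a matching lower bound for homogeneous pairs. Second, we attain the oracle rate up to logarithms without knowing the reductions, provided they have finite $\chi^2$-dependence and lie in a small class. Third, we bound the minimax risk from both sides for an arbitrary pair of reductions. Fourth, we solve the consistency problem for regular analytic reductions. Here nonlinearity helps: two linear reductions must together remove at least $p$ dimensions, whereas two curved reductions may remove only one each.

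The paper proceeds as follows. Section 2 gives the model and Section 3 the estimators. Section 4 develops their asymptotic theory. Section 5 treats arbitrary and analytic reductions, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2 Dose-response Curve and Pairs of Sufficient Confounders

### 2.1 The Model

We observe $n$ i.i.d. copies of $(X,T,Y)$, where $X\in\mathbb R^p$ and $T\in[-1/2,1/2]$. Let $f(t|x)$ be the conditional density of $T$, and let $m(t,x)=E(Y|T=t,X=x)$. The target is the value $\mu$ of the dose-response curve at the interior dose $t=0$. Fix an integer $q\ge1$ and a constant $\Lambda\ge2$.

**Assumption 1 (Identification).** The potential outcomes satisfy $E\{Y(t)|X\}=m(t,X)$, so that $\mu=E\{m(0,X)\}$.

**Assumption 2 (Positivity and smoothness in the dose).** We have $|Y|\le1$ and $\Lambda^{-1}\le f(t|x)\le\Lambda$. The first $q$ derivatives in $t$ of $f(t|x)$ and $m(t,x)$ are bounded by $\Lambda$.

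**Assumption 3 (Sufficient confounders).** The function $f(t|x)$ depends on $x$ only through $u(x)$, and $m(t,x)$ depends on $x$ only through $v(x)$.

In the terminology of Choi, Tang and Li (2026a), $U=u(X)$ is a balancing sufficient confounder. Any prognostic sufficient confounder can serve as $V=v(X)$. The maps $u,v$ take Euclidean values. The two links are merely measurable in $U$ and $V$.

We call $\mathcal D=(P,u,v)$ the *design*, where $P$ is the law of $X$. Let $\mathcal P(\mathcal D)$ be the set of laws with this design that satisfy Assumptions 1–3, and put
$$
\mathcal R_n(\mathcal D)=\inf_{\hat\mu}\ \sup_{\mathcal P(\mathcal D)}E|\hat\mu-\mu| .
$$

We write $f$ and $m$ for the values at $t=0$, and $\|\cdot\|$ for $L^2$ norms. Constants in $\lesssim$ do not depend on $n$ or on the links. Let $K$ be a bounded kernel on $[-1/2,1/2]$ that has integral one and vanishing moments of orders $1,\dots,q-1$. Put $K_h(t)=K(t/h)/h$.

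### 2.2 Canonical Correlations

For a weight $\omega\in L^2(P)$, define $A_\omega g=E\{\omega(X)g(U)|V\}$, and let $A=A_1$. If $A:L^2(P_U)\to L^2(P_V)$ is compact, it has a singular system
$$
A\phi_j=\rho_j\psi_j,\qquad 1=\rho_1\ge\rho_2\ge\cdots .
$$
The $\rho_j$ are the nonlinear canonical correlations of $U$ and $V$. They depend only on $P$ and the two $\sigma$-fields.

To cover all designs, we need a second measure of dependence. Identify a kernel $\Gamma\in L^2(P_U\otimes P_V)$ with its integral operator. Let $\|B\|_\square=\sup_{|g|,|g'|\le1}|\langle Bg,g'\rangle|$ be the cut norm. For $s\ge1$, define
$$
\delta(s;\omega)=E|1-E(\omega|V)|+\frac{\|\omega\|}{s}+\inf_\Gamma\Big\{\|A_\omega-\Gamma\|_\square+\frac{\|\Gamma\|}{s}\Big\},\qquad \delta(s)=\inf_\omega\delta(s;\omega).\tag{2.1}
$$
This is small if some reweighting nearly preserves the law of $V$ and brings the dependence between $U$ and $V$ close to a square-integrable kernel. Always $\delta(s)\ge1/s$. If $\sum_j\rho_j^2<\infty$, then $\delta(s;1)\lesssim1/s$.

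## 3 Spectral and Calibrated Estimation

### 3.1 Spectral Estimator

Suppose that the design is known and $\rho_j\le Bj^{-a}$. Replace $a$ by $\min\{a,q/(2q+3)\}$, which changes none of the rates below. Choose $\nu\in(a/q,\,1/2-a)$, and let $I_l=\{j:2^l\le j<2^{l+1}\}$. Split the sample into three nearly equal folds, with sample means $E_{n1},E_{n2},E_{n3}$.

*Step 1.* Estimate $b=E(f|V)$ by
$$
\sum_{2^l\le n}\sum_{j\in I_l}\rho_j\psi_j\,E_{n1}\{K_{h_l'}(T)\phi_j(U)\},\qquad h_l'=(2^l/n)^\nu .
$$
Clip this function to $[\Lambda^{-1},\Lambda]$ and call it $\hat b$. Let $\hat m$ be any function of $V$ that is computed from the first fold and bounded by one. The choice $\hat m=0$ is allowed.

*Step 2.* Put $h_l=\max\{h,(2^l/n^2)^\nu\}$. For $j\in I_l$, compute
$$
\hat f_j=E_{n2}\{K_{h_l}(T)\phi_j(U)\},\qquad \hat\kappa_j=E_{n3}\{K_{h_l}(T)(Y-\hat m)\psi_j(V)/\hat b^2\}.
$$

*Step 3.* Form
$$
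\int\hat m\,dP+2E_{n3}\{K_h(T)(Y-\hat m)/\hat b\}-\sum_{2^l\le n^2}\sum_{j\in I_l}\rho_j\hat f_j\hat\kappa_j .\tag{3.1}
$$
The estimator $\hat\mu_{\rm S}$ is the average of (3.1) over the three cyclic orderings of the folds.

### 3.2 Calibrated IPW Estimator

Now suppose that we have only candidate designs $\mathcal D_k=(P_k,u_k,v_k)$, $k=1,\dots,N$. Assume that the ratios $dP_k/dP_{k'}$ are bounded by a constant. Let $\ell=1+\log N\le n$, and put
$$
h=(\ell/n)^{1/(2q+1)},\qquad s=h^{-q},\qquad \eta=(\ell h/n)^{1/2}.
$$
Fix a common weight $\omega$, for example $\omega=1$. For each $k$, let $\Gamma_k$ attain the infimum over $\Gamma$ in (2.1) to within $1/s$. The symbols $E_k$, $\|\cdot\|_k$ and $\delta_k$ refer to $\mathcal D_k$, and $0/0=0$.

Start from the function $\bar f_1\equiv1$, the elements $\theta_{k,1}=0$ of $L^2(P_{k,V})$, and the uniform distribution $\lambda_1$ on $\{1,\dots,2N\}$. For $i=1,\dots,n$, carry out the following steps.

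*Step 1.* For each $k$, form two test functions,
$$
\varphi_{k,i}=\frac{E_k(\bar f_i|U_k)-\bar f_i}{\|E_k(\bar f_i|U_k)-\bar f_i\|_k},\qquad 
\varphi_{N+k,i}=\frac{(\Gamma_k^*\theta_{k,i})\circ u_k}{\|\Gamma_k\|\,\bar f_i}.
$$

*Step 2.* With $e_i=K_h(T_i)-\bar f_i(X_i)$, compute
$$
g_{l,i}=e_i\varphi_{l,i}(X_i),\qquad \xi_{k,i}=\frac{e_i\,\Gamma_k(u_k(X_i),\cdot)}{\|\Gamma_k\|\,\bar f_i(X_i)} .
$$

*Step 3.* Make three updates.

- Let $\bar f_{i+1}$ be $\bar f_i+n^{-1/2}\sum_l\lambda_{l,i}\varphi_{l,i}$, clipped to $[\Lambda^{-1},\Lambda]$.
- Let $\theta_{k,i+1}$ be the projection of $\theta_{k,i}+(h/n)^{1/2}\xi_{k,i}$ onto the unit ball.
- Let $\lambda_{l,i+1}\propto\lambda_{l,i}\exp([\eta g_{l,i}])$, where $[\cdot]$ clips to $[-1,1]$.

The inverse probability weighting (IPW) estimator is
$$
\hat\mu_{\rm C}=\frac1n\sum_{i=1}^n\frac{\omega(X_i)K_h(T_i)Y_i}{\bar f_i(X_i)} .
$$
The first test pushes $\bar f_i$ toward a function of the true $U$, without identifying which candidate is true. The second calibrates $\bar f_i$ in the directions that the outcome can see.

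## 4 Asymptotic Analysis

### 4.1 Convergence Rate of the Spectral Estimator

**Theorem 4.1.** *Suppose $\rho_j\le Bj^{-a}$ for all $j$, where $a>0$, and take $h=n^{-1/(2q+1)}$. Then*
$$
\sup_{\mathcal P(\mathcal D)}E|\hat\mu_{\rm S}-\mu|\lesssim n^{-q/(2q+1)}+n^{-2a}.
$$
*The constant depends only on $a,B,q,\Lambda,\nu$ and $K$.*

Call a design *homogeneous* if it admits a group of $P$-preserving transformations with two properties. Each transformation maps $\sigma(U)$ and $\sigma(V)$ onto themselves, and every function that is almost surely invariant under each transformation is almost surely constant.

**Theorem 4.2.** *Every design satisfies $\mathcal R_n\gtrsim n^{-q/(2q+1)}$. Every homogeneous design with compact $A$ also satisfies $\mathcal R_n\gtrsim\rho_{n^2}$. The constants depend only on $q$.*

**Corollary 4.1.** *For a homogeneous design with $\rho_j\asymp j^{-a}$,*
$$
\mathcal R_n\asymp n^{-q/(2q+1)}+n^{-2a}.
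$$
*In particular, the oracle rate is attainable if and only if $a\ge q/(4q+2)$.*

For example, let $(U,V)$ be a uniformly distributed pair of orthogonal unit vectors in $\mathbb R^3$. Their joint law is singular with respect to the product of the marginals. Yet $A$ is the Funk transform, so $\rho_j\asymp j^{-1/4}$ and the oracle rate is attained.

Theorem 4.1 is sharp for every $a<1/2$. To see this, let $U$ be uniform on $n^2$ points, and let $V$ be a uniformly chosen subset of size $k=\lceil n^{4a}\rceil$ containing $U$. This design is homogeneous. Its correlations $\rho_2,\dots,\rho_{n^2}$ all equal $[(n^2-k)/\{k(n^2-1)\}]^{1/2}$. Hence $\rho_j\le j^{-a}$ for all $j$, while $\rho_{n^2}\asymp n^{-2a}$.

### 4.2 Asymptotic Distribution

**Theorem 4.3.** *Suppose $\rho_j\le Bj^{-a}$ with $a>q/(4q+2)$, and take $h=n^{-1/(2q+1)}/\log n$. Suppose also that $\|\hat m-m\|\to0$ in probability, and that $\sigma^2(t,x)=\operatorname{var}(Y|T=t,X=x)$ is continuous in $t$ at zero. Then*
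$$
(nh)^{1/2}(\hat\mu_{\rm S}-\mu)\xrightarrow{d}N\Big(0,\ \int K^2\cdot E\{\sigma^2(0,X)f/b^2\}\Big).
$$

No rate is required of $\hat m$. If $V$ is a prognostic sufficient confounder, the expectation equals $E\{\sigma^2(0,V)/f_{T|V}(0|V)\}$. This is the reduced variance that Choi, Tang and Li (2026a, Section 9) identify as a goal. Here it is attained with the design given.

### 4.3 Convergence Rate of Calibrated IPW

Say that a law with covariate distribution $P$ is *close* to $\mathcal D_k$ if it satisfies Assumptions 1–2 and each of
$$
\|dP/dP_k-1\|_\infty,\qquad \|f-E_k(f|U_k)\|_k,\qquad \|m-E_k(m|V_k)\|_k
$$
is at most $1/s$. Every law in $\mathcal P(\mathcal D_k)$ is close to $\mathcal D_k$.

**Theorem 4.4.** *Let $s=\{n/(1+\log N)\}^{q/(2q+1)}$. For every $k$ and every law close to $\mathcal D_k$,*
$$
E|\hat\mu_{\rm C}-\mu|\lesssim\delta_k(s;\omega).
$$
*The constant depends only on $q,\Lambda,K$ and the bound on the density ratios.*

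**Corollary 4.2.** *Let $\mathcal C$ be a class of designs whose densities on a cube are uniformly bounded above and away from zero. Suppose that the triples formed by the density, $u$ and $v$ have sup-norm $\epsilon$-entropy $O\{\log^c(1/\epsilon)\}$. Suppose also that the two links at $t=0$ are Hölder continuous, with a fixed constant and any fixed positive exponent. Then one estimator has risk at most a constant times*
$$
\sup_{\mathcal D\in\mathcal C}\delta_{\mathcal D}\{(n/\log^cn)^{q/(2q+1)};1\}
$$
*over all these models. If $\sum_j\rho_j^2$ is bounded on $\mathcal C$, this is $O\{(n/\log^c n)^{-q/(2q+1)}\}$.*

The entropy condition holds for bounded sets in a Gaussian reproducing kernel Hilbert space (Kühn, 2011), a standard setting for GSIR. The dimensions of $u$ and $v$ need not be known.

### 4.4 Comparison with Estimators Based on Smoothing

The rate bounds for GSIR-IPW and GSIR-OR in Choi, Tang and Li (2026a) are slower than the GSIR rate. The best known GSIR rate approaches $n^{-1/3}$ (Choi, Tang and Li, 2026b), whereas the oracle rate for $q=2$ is $n^{-2/5}$. Their augmented estimator can reach the oracle rate, but its kernel implementation needs link smoothness proportional to the reduced dimension.

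Theorem 4.1 needs no link smoothness, and Corollary 4.2 needs an arbitrarily small amount. Neither threshold involves a dimension. In exchange, we need information about $P$, and the two reductions must differ. If $U=V$ is continuous, then some assumption on the links is unavoidable.

## 5 Minimax Rates for Nonlinear Reductions

### 5.1 Arbitrary Designs

**Theorem 5.1.** *For every design,*
$$
\delta(n^{3/2})\lesssim\mathcal R_n\lesssim\delta(n^{q/(2q+1)}),
$$
*with constants depending only on $q$ and $\Lambda$. Hence $\mathcal R_n\to0$ if and only if $\delta(s)\to0$. Moreover, $\mathcal R_n$ decays polynomially if and only if $\delta(s)$ does.*

### 5.2 Analytic Reductions

Let $P$ have a density on $[0,1]^p$ that is bounded above and away from zero. Let $u$ and $v$ be real-analytic, with Jacobians of full row rank, on a connected open neighborhood of the cube. Consider the analytic vector fields tangent to the level sets of $u$, and those tangent to the level sets of $v$. Let $\mathcal L(x)$ be the span at $x$ of these fields and all their iterated Lie brackets.

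**Theorem 5.2.**

1. *If $\mathcal L(x)=\mathbb R^p$ at some point, then $\delta(s;1)\lesssim s^{-\epsilon}$ for some $\epsilon>0$. Hence $\mathcal R_n$ decays polynomially.*
2. *Otherwise, $\inf_n\mathcal R_n>0$.*

By analyticity and the Frobenius theorem, the second case occurs exactly when, on some open set, a smooth function with nonzero gradient is both a function of $u$ and a function of $v$. Such a local common factor is therefore the only obstruction. Since the first case uses $\omega=1$, Theorem 4.4 extends it to unknown reductions from a finite list.

For linear reductions the brackets add nothing. The two row spaces must then intersect trivially, which forces $\dim U+\dim V\le p$. In contrast, the maps
$$
u(x)=(x_1,\dots,x_{p-1}),\qquad v(x)=(x_1+x_p,\ x_2+x_p^2,\ \dots,\ x_{p-1}+x_p^{p-1})\tag{5.1}
$$
satisfy the bracket condition, although each removes only one dimension. For the periodic version of this example we find the exact rate.

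**Theorem 5.3.** *Let $p\ge2$, and let $X$ be uniform on $[0,1)^{p-1}\times[0,1/4]$. Let $u,v$ be given by (5.1), with $v$ taken modulo one. Then*
$$
\mathcal R_n\asymp n^{-q/(2q+1)}+n^{-4/(p^2-p+2)} .
$$

For $q=2$, the rate is $n^{-2/5}$ when $p\le3$, $n^{-2/7}$ when $p=4$, and $n^{-2/11}$ when $p=5$. The number $(p^2-p+2)/2$ is the convergence exponent of the singular integral in Tarry's problem (Arkhipov et al., 2004).

## 6 Discussion

First, some information about $P$ is necessary. Let $X=(U,V)\in[0,1]^2$, and cut each axis into $J$ equal cells. Let $g(u)$ and $g'(v)$ take opposite signs $\pm1$ on the two halves of each cell, with independent random orientations. Take the covariate density $1+gg'/2$, binary outcomes, $f(t|x)=1+\chi(t)g(u)$ and $m=g'(v)/2$, where $\chi$ is defined in Appendix A.2. Then $\mu=0$.

As $J\to\infty$, no two observations share a cell with probability tending to one. The data then become indistinguishable from those with uniform $P$, $f=1$ and $m(t,x)=\chi(t)/4$, for which $\mu\neq0$. Thus bounds on the covariate density alone do not permit uniform consistency, even when $\sum_j\rho_j^2$ is bounded.

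Second, our rates are not sharp in every case. For a general design, Theorem 5.1 determines the risk only up to a polynomial change in the sample size. When $\rho_j\asymp j^{-a}$ with $a<1/2$, Theorem 4.4 gives $n^{-2aq/(2q+1)}$ for a fixed list of candidates. This is slower than the rate for a known design, and we do not know the exact cost of learning the reductions in this regime.

Third, the calibrated estimator enumerates a net of designs, so it establishes statistical possibility only. An efficient version, perhaps with candidates supplied by GSIR, remains to be developed.

## Appendix: Proofs

### A.1 Proofs of Theorems 4.1 and 4.3

Put $b_t=E\{f(t|X)|V\}$, $\kappa_t=\{m(t,V)-\hat m(V)\}b_t$ and $\kappa=\kappa_0$. Both $b_t$ and $\kappa_t$ have $q$ bounded derivatives in $t$. Hence, uniformly,
$$
E\{K_h(T)|X\}=f+O(h^q),\qquad E\{K_h(T)(Y-\hat m)|V\}=\kappa+O(h^q),
$$
where the second expectation treats $\hat m$ as fixed. The inequalities $\nu q>a$ and $2a+2\nu<1$ control all the dyadic sums below.

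Since $b=\sum_j\rho_j\langle f,\phi_j\rangle\psi_j$, Bessel's inequality gives
$$
E\|\hat b-b\|^2\lesssim n^{-2a}+\sum_{2^l\le n}2^{-2al}\{(2^l/n)^{2\nu q}+(2^l/n)^{1-\nu}\}\lesssim n^{-2a}.\tag{A.1}
$$
Condition on the first fold. The identity $1/b=2/\hat b-b/\hat b^2+(b-\hat b)^2/(b\hat b^2)$ yields
$$
\mu=\int\hat m\,dP+2E(\kappa/\hat b)-\sum_j\rho_j\langle f,\phi_j\rangle\langle\kappa/\hat b^2,\psi_j\rangle+O(\|\hat b-b\|^2).
$$
Truncating the series as in (3.1) costs $O(n^{-2a})$. By the Cauchy–Schwarz and Bessel inequalities, smoothing in $t$ costs at most a constant times
$$
h^q+\sum_{2^l\le n^2}2^{-al}h_l^q\lesssim h^q+n^{-2a}.\tag{A.2}
$$

Within block $l$, the vectors $(\hat f_j)$ and $(\hat\kappa_j)$ are independent. Their means have bounded Euclidean norm, and their covariance matrices have operator norm $O\{1/(nh_l)\}$. The centered block sum therefore consists of two linear terms, each with standard deviation $O\{2^{-al}(nh)^{-1/2}\}$, and one product of centered vectors. The product has standard deviation $O\{2^{l(1/2-a)}/(nh_l)\}$, and
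$$
\sum_{2^l\le n^2}\frac{2^{l(1/2-a)}}{nh_l}\le n^{2\nu-1}\sum_{2^l\le n^2}2^{l(1/2-a-\nu)}\lesssim n^{-2a}.\tag{A.3}
$$
The second term of (3.1) has standard deviation $O\{(nh)^{-1/2}\}$. The risk is thus $O\{h^q+(nh)^{-1/2}+n^{-2a}\}$, which proves Theorem 4.1.

For Theorem 4.3, the terms (A.1)–(A.3) are $o\{(nh)^{-1/2}\}$. The mean of $(\hat\kappa_j)_{j\in I_l}$ has norm $O(\|\hat m-m\|+h_l^q)$. Hence the linear term from the second fold is $o_p\{(nh)^{-1/2}\}$.

The linear term from the third fold is the centered sample mean of
$$
(Y-\hat m)\Big\{2K_h(T)/\hat b-\sum_lK_{h_l}(T)b^{(l)}/\hat b^2\Big\},\qquad b^{(l)}=\sum_{j\in I_l}\rho_j(E\hat f_j)\psi_j .
$$
Here $\|b^{(l)}\|\lesssim2^{-al}$. Because $\nu>1/(4q+2)$, we have $h_l=h$ for all $l\le l_n$, where $l_n\to\infty$. Also $\sum_{l\le l_n}b^{(l)}\to b$ in $L^2$.

The displayed function therefore differs from $K_h(T)(Y-m)/b$ by $o_p(h^{-1/2})$ in $L^2$. Averaging over the folds gives
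$$
\hat\mu_{\rm S}-\mu=\frac1n\sum_{i=1}^nK_h(T_i)\frac{Y_i-m(V_i)}{b(V_i)}+o_p\{(nh)^{-1/2}\}.
$$
The summands are $O(1/h)$ and have mean $O(h^q)$. Their variance, multiplied by $h$, tends to the stated limit. Lindeberg's theorem completes the proof. ∎

### A.2 A Lower Bound, and Proof of Theorem 4.2

Call $\alpha(U)$ and $\beta(V)$ *feature maps* if they take values in the unit ball of a separable Hilbert space. Put $\Sigma_\alpha=E(\alpha\otimes\alpha)$. Then $\|\Sigma_\alpha\|_{\rm HS}^2=E\langle\alpha(U),\alpha(U')\rangle^2$, where $U'$ is an independent copy of $U$. Let $\chi(t)=c_0\cos(2\pi t)$, with $c_0>0$ so small that $\chi$ and its first $q$ derivatives are bounded by $1/2$.

**Lemma A.1.** *Let $C=\langle\alpha(U),\beta(V)\rangle$ and $c(V)=E(C|V)$. Suppose that*
$$
\|\Sigma_\alpha\|_{\rm HS},\ \|\Sigma_\beta\|_{\rm HS}\le B/n,\qquad \|C-c(V)\|\le Bn^{-1/2}.
$$
*Then $\mathcal R_n\gtrsim E(C)$, with a constant depending only on $B$ and $q$.*

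*Proof.* Multiplying $\beta$ by a sign depending on $V$, we may assume $c\ge0$. Let $Z$ be an isonormal Gaussian process, and fix $0<\tau\le1/2$. With independent standard normal variables $\varepsilon_i,\varepsilon_i'$, put
$$
G_i=\tau^{1/2}Z(\alpha(U_i))+(1-\tau|\alpha(U_i)|^2)^{1/2}\varepsilon_i,\qquad H_i=\tau^{1/2}Z(\beta(V_i))+(1-\tau|\beta(V_i)|^2)^{1/2}\varepsilon_i' .
$$
Draw $T_i$ from the density $1+\chi(t)\operatorname{sign}(G_i)$, and set $Y_i=\operatorname{sign}(H_i)$.

Given $Z$, the observations are i.i.d. from a law $Q_Z\in\mathcal P(\mathcal D)$. Indeed, the density of $T$ depends on $X$ only through $U$, and the mean of $Y$ depends only on $V$. The value $\mu(Q_Z)$ is an odd function of $Z$, so it is nonpositive with probability at least $1/2$.

Given the covariates, the vector of all $G_i,H_i$ is Gaussian with unit variances. Let $\Sigma$ be its covariance matrix. Let $\Sigma_0$ be obtained by deleting the entries between different observations. Both matrices dominate $I/2$. The sum of the two Kullback–Leibler divergences between the corresponding Gaussian laws is
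$$
\tfrac12\operatorname{tr}\{(\Sigma-\Sigma_0)\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}\}\le2\|\Sigma-\Sigma_0\|_{\rm HS}^2 .
$$
Moreover,
$$
E\|\Sigma-\Sigma_0\|_{\rm HS}^2\le\tau^2n^2\|\Sigma_\alpha+\Sigma_\beta\|_{\rm HS}^2\le4\tau^2B^2 .
$$
By Pinsker's inequality, replacing $\Sigma$ by $\Sigma_0$ changes the law of the data by at most $2\tau B$ in total variation.

Under $\Sigma_0$ the observations are i.i.d. The conditional density of $(T,Y)$ is $\{1+y\chi(t)k(C)\}/2$, where $k(z)=(2/\pi)\arcsin(\tau z)$. Replace $C$ by $c(V)$ in this formula and call the resulting law $Q_0$. It belongs to $\mathcal P(\mathcal D)$, with $f=1$ and $m(t,x)=\chi(t)k\{c(v(x))\}$. The replacement costs $O(\tau^2B^2/n)$ in $\chi^2$-divergence per observation.

For a small constant $\tau$, the mixture of the laws $Q_Z^n$ is therefore within $1/4$ of $Q_0^n$. Let $\mu_0=\mu(Q_0)\ge(2/\pi)c_0\tau E(C)$. Every estimator satisfies
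$$
Q_0^n(\hat\mu<\mu_0/2)+\Pr\{\hat\mu\ge\mu_0/2,\ \mu(Q_Z)\le0\}\ge1/4 .
$$
Hence $\mathcal R_n\ge\mu_0/16$. ∎

*Proof of Theorem 4.2.* The first claim is the usual two-point bound. Take $f=1$ and binary $Y$. Compare $m=0$ with a bump in $t$ of width $h=n^{-1/(2q+1)}$ and height a small multiple of $h^q$.

For the second claim, assume $\rho_{n^2}>0$. Let $J\ge n^2$ be the last index with $\rho_J=\rho_{n^2}$. The sums
$$
\sum_{j\le J}\phi_j(U)^2,\qquad\sum_{j\le J}\psi_j(V)^2,\qquad\sum_{j\le J}\phi_j(U)\psi_j(V)
$$
do not depend on the choice of singular system. Each transformation in the group carries one singular system to another. The sums are therefore invariant, and so equal their means $J$, $J$ and $\sum_{j\le J}\rho_j$.

Thus $\alpha=J^{-1/2}(\phi_j)_{j\le J}$ and $\beta=J^{-1/2}(\psi_j)_{j\le J}$ are feature maps. Both Hilbert–Schmidt norms equal $J^{-1/2}\le1/n$, and $C$ is a constant no smaller than $\rho_{n^2}$. Lemma A.1 applies. ∎

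### A.3 Proofs of Theorem 4.4 and Corollary 4.2

We use two standard regret bounds. Projected gradient steps $z_{i+1}=\operatorname{proj}(z_i+\gamma y_i)$, in a closed convex set of diameter $D$, satisfy
$$
\sum_i\langle z-z_i,y_i\rangle\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_i|y_i|^2\tag{A.4}
$$
for every $z$ in the set (Zinkevich, 2003). Exponential weights on $2N$ experts with gains $x_{l,i}\in[-1,1]$ satisfy, for every $l$,
$$
\sum_ix_{l,i}\le\log(2N)+\sum_i\sum_{l'}\lambda_{l',i}(x_{l',i}+x_{l',i}^2).\tag{A.5}
$$
This follows from $e^x\le1+x+x^2$ by the argument of Freund and Schapire (1997).

Let $E^i$ denote expectation given the first $i-1$ observations. All test functions have bounded $L^2(P)$ norm. Therefore
$$
E^ig_{l,i}=\langle f-\bar f_i,\varphi_{l,i}\rangle_P+O(1/s),\qquad E^ig_{l,i}^2+E^i\|\xi_{k,i}\|^2\lesssim1/h .
$$
Note also that $\{\ell/(nh)\}^{1/2}=1/s$.

*Step 1: all tests have small average gain.* Apply (A.4) at each $x$ with $z=f(x)$, and integrate over $P$. This gives
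$$
n^{-1}E\sum_i\sum_l\lambda_{l,i}g_{l,i}\lesssim1/s .
$$
Next apply (A.5) to $[\eta g_{l,i}]$, using $|[y]-y|\le y^2$. For every $l$,
$$
n^{-1}E\sum_ig_{l,i}\lesssim\frac1s+\frac{\ell}{n\eta}+\frac\eta h\lesssim\frac1s.\tag{A.6}
$$

*Step 2: the forecasts are nearly functions of $U$.* Fix $k$ such that the law is close to $\mathcal D_k$. Drop $k$ from $U,V,\Gamma,\theta,\xi$. Put
$$
f^\circ=E_k(f|U),\qquad m^\circ=E_k(m|V),\qquad \tilde f_i=E_k(\bar f_i|U),\qquad \Delta_i=\|\bar f_i-\tilde f_i\|_k .
$$
Under $P_k$, the test $\varphi_{k,i}$ is orthogonal to every function of $U$. Hence $E^ig_{k,i}=\Delta_i+O(1/s)$, and (A.6) yields
$$
n^{-1}E\sum_i\Delta_i\lesssim1/s.\tag{A.7}
$$

*Step 3: calibration.* We have $g_{N+k,i}=\langle\theta_i,\xi_i\rangle$. Apply (A.4) on the unit ball and combine it with (A.6). This gives $E\|n^{-1}\sum_i\xi_i\|\lesssim1/s$. By martingale orthogonality, the same bound holds with $E^i\xi_i$ in place of $\xi_i$.

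Let $r_i=f^\circ/\tilde f_i-1$, which is a function of $U$ bounded by $\Lambda^2$, and let $\bar r=n^{-1}\sum_ir_i$. By Cauchy–Schwarz,
$$
\|\Gamma\|\langle m^\circ,E^i\xi_i\rangle=\langle\Gamma r_i,m^\circ\rangle+O\{\|\Gamma\|(1/s+\Delta_i)\}.
$$
With (A.7), it follows that
$$
E|\langle\Gamma\bar r,m^\circ\rangle|\lesssim\|\Gamma\|/s.\tag{A.8}
$$

*Step 4: the estimator.* The martingale part of $\hat\mu_{\rm C}$ has standard deviation $O(\|\omega\|_k/s)$. The conditional mean of its $i$th summand is
$$
E_k(\omega m^\circ)+\langle A_\omega r_i,m^\circ\rangle+O\{\|\omega\|_k(1/s+\Delta_i)\}.
$$
The first term differs from $\mu$ by at most $E_k|1-E_k(\omega|V)|+O(1/s)$. The average of the second terms is at most $\Lambda^2\|A_\omega-\Gamma\|_\square+|\langle\Gamma\bar r,m^\circ\rangle|$ in absolute value. Now (A.7), (A.8) and $\delta_k(s;\omega)\ge1/s$ prove Theorem 4.4. ∎

For Corollary 4.2, take as candidates a sup-norm $n^{-M}$-net of $\mathcal C$, where $M$ is a large constant. Then $\log N\lesssim\log^cn$. By Hölder continuity, $f$ and $m$ are uniformly within $1/n$ of functions of $u_k$ and $v_k$, for a nearest candidate $k$. The density ratio is also within $1/n$ of one. The law is therefore close to $\mathcal D_k$, and Theorem 4.4 applies with $\omega=1$. ∎

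### A.4 Proof of Theorem 5.1

**Lemma A.2.** *For each real $n\ge1$ there are finite-dimensional feature maps such that, in the notation of Lemma A.1,*
$$
\|\Sigma_\alpha\|_{\rm HS},\ \|\Sigma_\beta\|_{\rm HS}\le1/n,\qquad\|C-c(V)\|\le3n^{-1/2},\qquad E(C)\ge\delta(n^{3/2})-4n^{-1/2}.
$$
*If the middle requirement is dropped, $\delta(n^{3/2})$ can be replaced by $\delta(n^{3/2};1)$.*

*Proof.* Put $s=n^{3/2}$ and $\delta'=\delta(s)-n^{-1/2}$. We may assume $\delta'>0$. Let $\mathcal K$ be the convex hull of the kernels $g(u)g'(v)$ with $|g|,|g'|\le1$. In $\mathbb R\times L^2(P)\times L^2(P_U\otimes P_V)$, consider the convex sets
$$
\mathcal A=\{(Ec_1(V),\ C_1(U,V)-c_1(V),\ C_1):C_1\in\mathcal K,\ |c_1|\le1\},
$$
$$
\mathcal B=\{(z_0,z_1,z_2):z_0>\delta',\ \|z_1\|<1/s,\ \|z_2\|<1/s\}.
$$

Suppose they are disjoint. Since $\mathcal B$ is open, a nonzero functional $\lambda z_0+\langle\omega,z_1\rangle-\langle\Gamma,z_2\rangle$ has supremum on $\mathcal A$ at most its infimum on $\mathcal B$. That infimum must be finite, so $\lambda\ge0$ and it equals $\lambda\delta'-(\|\omega\|+\|\Gamma\|)/s$. Because $0\in\mathcal A$, we have $\lambda>0$, and we normalize to $\lambda=1$.

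The supremum on $\mathcal A$ is then $E|1-E(\omega|V)|+\|A_\omega-\Gamma\|_\square$. Thus $\delta(s)\le\delta'$, a contradiction.

Take $(C_1,c_1)$ giving a point of $\mathcal A\cap\mathcal B$. Write $C_1=\sum_k\lambda_kg_kg_k'=\langle\alpha,\beta\rangle$, with $\alpha=(\lambda_k^{1/2}g_k)_k$ and $\beta=(\lambda_k^{1/2}g_k')_k$. Then $\operatorname{tr}(\Sigma_\alpha\Sigma_\beta)=\|C_1\|^2<n^{-3}$.

Let $\Pi$ project onto the eigenvectors of $\Sigma_\alpha$ with eigenvalues above $n^{-2}$. Since $\Pi\preceq n^2\Sigma_\alpha$, we have $E|\Pi\beta|^2\le1/n$. Replacing $\alpha$ by $(I-\Pi)\alpha$ therefore changes $\langle\alpha,\beta\rangle$ by at most $n^{-1/2}$ in $L^2(P)$. It decreases $\Sigma_\alpha$ and makes $\|\Sigma_\alpha\|_{\rm HS}^2\le n^{-2}\operatorname{tr}\Sigma_\alpha\le n^{-2}$.

Repeat the operation for $\beta$. The resulting $C$ is within $3n^{-1/2}$ of $c_1(V)$ in $L^2(P)$, which proves the first assertion.

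For the second, use the pairs $(EC_1(U,V),C_1)$, omit the coordinate $z_1$, and take $\delta'=\delta(s;1)-1/s-n^{-1/2}$. The argument is otherwise unchanged. ∎

Lemmas A.1 and A.2 give $\mathcal R_n\gtrsim\delta(n^{3/2})-4n^{-1/2}$. The first claim of Theorem 4.2 absorbs the last term. The upper bound in Theorem 5.1 is Theorem 4.4 with $N=1$, optimized over $\omega$. ∎

### A.5 Proof of Theorem 5.2

The projections of the coordinate fields onto $\ker Du$ and $\ker Dv$ are global analytic generators of $\mathcal L$. Hence $\dim\mathcal L(x)$ takes its maximal value outside a closed null set $\mathcal Z$.

*Part 1.* By Lemma A.2 and Theorem 5.1, it suffices to prove that
$$
|E\langle\alpha(U),\beta(V)\rangle|\lesssim\|\Sigma_\alpha\|_{\rm HS}^{\epsilon}\tag{A.9}
$$
for some $\epsilon>0$ and all finite-dimensional feature maps. By compactness, we may restrict the expectation to a measurable subset $O$ of the cube that lies in a small ball around a given point $x_0$.

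Near $x_0$, complete $u$ to an analytic coordinate system. Let $\Phi^u_t$ be translation by $t$ in the added coordinates, and define $\Phi^v_t$ similarly. Let $\Psi(x,t)$ be the alternating composition $\Phi^v\circ\Phi^u\circ\cdots\circ\Phi^v$ of $2p+1$ such maps, where $t$ collects their parameters. It is analytic on a connected open neighborhood of $(x_0,0)$.

We use the following form of Chow's theorem (Krener, 1974). If a family of vector fields generates $\mathbb R^p$ under brackets at $x$, then some composition of $p$ of their flows, started at $x$, has rank $p$ in the times at some arbitrarily small times. Applying this at a point $x\notin\mathcal Z$ shows that $F(x,t)=(x,\Psi(x,t))$ has rank $2p$ somewhere.

It follows that, on any compact subset $\mathcal M$ of its domain,
$$
|F^{-1}(\mathcal E)\cap\mathcal M|\lesssim|\mathcal E|^{\epsilon_1}\tag{A.10}
$$
for some $\epsilon_1>0$ and all measurable $\mathcal E$. To see this, let $J$ be a $2p\times2p$ minor of $DF$ that is not identically zero, and let $D_0$ be the dimension of $(x,t)$. The Łojasiewicz sublevel estimate for a nonzero analytic function gives $|\{|J|\le\tau\}\cap\mathcal M|\lesssim\tau^{\epsilon_0}$ for some $\epsilon_0>0$.

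Cover the rest of $\mathcal M$ by $O(\tau^{-D_0})$ balls whose radius is a small multiple of $\tau$. On each ball, $F$ together with the remaining coordinates is injective and has Jacobian $\gtrsim\tau$. The left side of (A.10) is thus $O(\tau^{\epsilon_0}+\tau^{-D_0-1}|\mathcal E|)$. Optimizing over $\tau$ proves (A.10).

Let $p_X$ be the density of $X$. Define $H_ug=p_X^{1/2}1_O\,(g\circ u)$, and define $H_v$ similarly. These are bounded operators between Lebesgue $L^2$ spaces. Put $S=H_v^*H_u$, and let it act coordinatewise on $\alpha$, restricted to the image of the cube. The expectation over $O$ equals $\langle S\alpha,\beta\rangle$. Hölder's inequality for the spectral measure of $S^*S$ gives
$$
|\langle S\alpha,\beta\rangle|\lesssim\|S\alpha\|\lesssim\langle(S^*S)^{p+1}\alpha,\alpha\rangle^{1/(2p+2)} .
$$

The operator $H_uH_u^*$ integrates over the level set of $u$ within $O$ against a bounded weight, and likewise for $v$. If $O$ is small enough, all the required translations lie in a compact set $\mathcal M$ as above. Therefore
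$$
\langle(S^*S)^{p+1}\alpha,\alpha\rangle\lesssim\int_{\mathcal M}1\{F(x,t)\in O^2\}\,\big|\langle\alpha(u(x)),\alpha(u(\Psi(x,t)))\rangle\big|\,dx\,dt .
$$
Let $\mathcal E$ be the set of $(x,x')\in O^2$ with $|\langle\alpha(u(x)),\alpha(u(x'))\rangle|>\tau$. Chebyshev's inequality gives $|\mathcal E|\lesssim\|\Sigma_\alpha\|_{\rm HS}^2/\tau^2$. By (A.10), the integral is $O\{\tau+(\|\Sigma_\alpha\|_{\rm HS}/\tau)^{2\epsilon_1}\}$. Taking $\tau=\|\Sigma_\alpha\|_{\rm HS}^{1/2}$ proves (A.9).

*Part 2.* For a Lie algebra of analytic vector fields, every point lies on an integral manifold, and the dimension of the span is constant along it (Nagano, 1966). So $\mathcal Z$ is locally a union of level sets of $v$. By Fubini's theorem, $v(\mathcal Z\cap[0,1]^p)$ is a compact null set. Since $V$ has a density, there is a compact set $V_0$ disjoint from it with $P(V\in V_0)>0$.

Off $\mathcal Z$, the distribution $\mathcal L$ is involutive and has constant rank less than $p$. By the Frobenius theorem, we can cover $[0,1]^p\cap v^{-1}(V_0)$ by finitely many open sets $O_1,\dots,O_M$. On $O_k$ there are real functions with $c_k(u(x))=c_k'(v(x))$, where $c_k$ has nonzero gradient. Extend them measurably, so that $c_k(U)$ has no atoms. Define
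$$
C_0(u,v)=1\{v\in V_0\}\Big[1-\prod_{k=1}^M\big(1-1\{c_k(u)=c_k'(v)\}\big)\Big].
$$
This kernel equals $1\{V\in V_0\}$ under $P$, and it vanishes under $P_U\otimes P_V$.

Expanding the product writes $C_0$ as a signed sum of fewer than $2^M$ terms. Each has the form $1\{v\in V_0\}1\{\mathbf c(u)=\mathbf c'(v)\}$, with vector-valued $\mathbf c,\mathbf c'$. Assign independent random signs $\varepsilon$ to the cells of a dyadic grid. As the grid is refined, $E\{\varepsilon(\mathbf c(u))\varepsilon(\mathbf c'(v))\}$ converges pointwise to $1\{\mathbf c(u)=\mathbf c'(v)\}$.

By dominated convergence, for all $\omega$ and $\Gamma$,
$$
|E(\omega1\{V\in V_0\})|=|E(\omega C_0)-\langle\Gamma,C_0\rangle|\le2^M\|A_\omega-\Gamma\|_\square .
$$
Hence $\delta(s)\ge2^{-M}P(V\in V_0)$ for every $s$, and Theorem 5.1 applies. ∎

### A.6 Proof of Theorem 5.3

Put $d=p-1$, $r=1+d(d+1)/2$, $W=X_p$ and $\gamma(w)=(w,w^2,\dots,w^d)$. Then $V=U+\gamma(W)$ on the torus $\mathbb T^d$, and $2/r=4/(p^2-p+2)$.

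*Upper bound.* The operator $A$ is a convolution. Its singular values are $|Ee^{2\pi iP_\xi(W)}|$, where $P_\xi(w)=\xi\cdot\gamma(w)$ and $\xi\in\mathbb Z^d$. We count the large ones by the method of Arkhipov et al. (2004).

Let $L\ge1$. Van der Corput's lemma bounds the oscillatory integral by $O(1/L)$ on an interval where $|P_\xi^{(j)}|\ge L^j$ for a fixed $j$, provided $P_\xi'$ is monotone when $j=1$ (Stein, 1993, Chapter VIII). If at every $w$ some $j\le d$ satisfies this inequality, then $[0,1/4]$ splits into $O(1)$ such intervals.

Consequently, if a singular value exceeds a large multiple of $1/L$, there is a $w$ with $|P_\xi^{(j)}(w)|\le L^j$ for all $j\le d$. By Taylor's formula, the same bounds hold up to a factor $e$ at a point of a grid with spacing $1/L$. At each of the $O(L)$ grid points, we can choose $\xi_d,\dots,\xi_1$ successively, with $O(L^j)$ choices for $\xi_j$.

There are thus $O(L^r)$ such $\xi$, and $\rho_j\lesssim j^{-1/r}$. Theorem 4.1 gives the upper bound.

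*Lower bound.* For $d\le2$, the first claim of Theorem 4.2 suffices, so let $d\ge3$. Let $M_w$ be the unipotent matrix defined by $\gamma(w+y)=\gamma(w)+M_w\gamma(y)$. Then $M_wM_y=M_{w+y}$. For large $L$, put
$$
Q=\prod_{j=1}^d[-L^{-j},L^{-j}],\qquad Q_w=M_wQ,\qquad I=[-1/4,1/2].
$$
For $w\in I$, the set $Q_w$ has diameter $O(1/L)$ and embeds in the torus. In $L^2(\mathbb T^d\times I)$, with the uniform probability measure, define the unit vectors
$$
\alpha(u)(z,w)=|Q|^{-1/2}1\{u-z\in Q_w\},\qquad\beta(v)(z,w)=|Q|^{-1/2}1\{v-\gamma(w)-z\in Q_w\}.
$$

Since $|W-w|\le1/2$, the first coordinate shows that the two indicators can overlap only if $|W-w|\le2/L$. In that case there is no wrapping around the torus. Using $\gamma(W)-\gamma(w)=M_w\gamma(W-w)$, we obtain
$$
\langle\alpha(U),\beta(V)\rangle=\frac43\int_{\mathbb R}\prod_{j=1}^d\big(1-|Ly|^j/2\big)_+\,dy .
$$
This is a constant, of order $1/L$.

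Next, $\langle\alpha(u),\alpha(u')\rangle\le\frac43\int_I1\{u-u'\in2Q_w\}\,dw$. The same bound holds for $\beta$, and both $U$ and $V$ are uniform. Therefore
$$
\|\Sigma_\alpha\|_{\rm HS}^2+\|\Sigma_\beta\|_{\rm HS}^2\lesssim\int_{-1}^1|\{z\in Q:M_yz\in Q\}|\,dy .
$$
The second and third coordinates of $M_yz$ are $2yz_1+z_2$ and $3y^2z_1+3yz_2+z_3$. The former confines $z_1$ to an interval of length $O(L^{-2}/|y|)$. Given $z_1$, the latter confines $z_2$ to an interval of length $O(L^{-3}/|y|)$.

The integrand is thus $O[|Q|\min\{1,(L|y|)^{-2}\}]$, and the integral is $O(|Q|/L)=O(L^{-r})$. Take $L$ to be a large multiple of $n^{2/r}$. Lemma A.1 then gives $\mathcal R_n\gtrsim n^{-2/r}$, and Theorem 4.2 supplies the other term. ∎
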